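# A short proof of the asymptotic normality of binned kernel density estimators for non-stationary random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the central limit theorem of Harel, Lenain and Ngatchou-Wandji for the binned kernel density estimator. The field is strongly mixing, its one-site and two-site densities are uniformly bounded, and its marginal densities approach a bounded continuous density with summable $L_1$ errors. We use only part of their conditions on the mixing rate. The bin width is negligible with respect to the bandwidth $h$, which may be any sequence such that $\hat{\mathbf n}h\to\infty$ and $h=O(\hat{\mathbf n}^{-\beta_0})$ for some $\beta_0>0$, where $\hat{\mathbf n}$ is the number of sites. The proof needs only the first two moments of the kernel terms, the standard covariance inequality and Lindeberg's theorem.

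## 1 Introduction

Spatial measurements are often distorted near some location and close to stationary far away from it. A model for this situation is

$$X_{\mathbf i}=\vartheta(\mathbf i)+(1+\zeta(\mathbf i))X^*_{\mathbf i},\qquad \mathbf i\in\mathbb Z^N, \tag{1.1}$$

where the perturbations $\vartheta$ and $\zeta$ vanish at infinity and $(X^*_{\mathbf i})$ is a hidden stationary field. Its marginal density $f^*$ is to be estimated from the $X_{\mathbf i}$.

For $\mathbf n=(n_1,\dots,n_N)$, suppose that the field is observed on the box $I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites. To save computing time, each observation $y$ is replaced by a point $a(y)$ of a grid of mesh $\delta$, either the nearest one or the nearest one from below. With a kernel $K$ and a bandwidth $h$, this gives the binned kernel density estimator (BKDE)

$$\tilde f(x)=\frac1{\hat{\mathbf n}h}\sum_{\mathbf i\in I_{\mathbf n}}K\Big(\frac{x-a(X_{\mathbf i})}{h}\Big),\qquad x\in\mathbb R. \tag{1.2}$$

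For independent data, see Scott and Sheather [11] and Hall and Wand [7]. We use only that $a$ is measurable and $|a(y)-y|\le\delta$, so the ordinary kernel estimator is included.

Harel, Lenain and Ngatchou-Wandji [8, Theorem 2] state that $\tilde f(x)$ is asymptotically normal for locally non-stationary $\alpha$-mixing fields. As in Tran [12], the domain is cut into Bernstein blocks. Their argument rests on a variance expansion and two further estimates: a third-moment inequality for dependent sums (their (3.5)), and a factorization of the characteristic function over polynomially many blocks (their Lemma 3). Blocks are avoided by Bolthausen [2], who uses Stein's method, and by El Machkouri [5], who treats the kernel estimator of a stationary field by Lindeberg's method. However, both assume mixing between one site and an infinite set of sites. The hypotheses of [8] let the mixing bound grow with the cardinalities of both sets, so these two results do not cover that theorem.

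The aim of this paper is to prove the theorem of [8] without the two further estimates. We use few blocks, so that the factorization is a plain telescoping sum. It then suffices to show that the squared normalized block sums are uniformly integrable. On a cube of about $\varepsilon/h$ sites this holds up to an error of order $\varepsilon$, because two observations seldom fall near $x$ together. A truncation carries the same bound to much larger cubes without loss, and a fixed number of such steps reaches the size we need. No Rosenthal-type inequality is involved, and the restriction $\beta_0<\beta$ of [8], which ties the bandwidth to the block length, disappears.

Several ingredients are classical. The splitting of covariances into near and distant pairs is used in [12] and [8]. The reduction of a mixing central limit theorem to uniform integrability is due to Denker [3] and Mori and Yoshihara [10]; see Volný [13] for non-stationary sequences. Estimating a bounded part in $L_4$ and the remainder in $L_2$ is a device found in Billingsley [1], and induction on the length of a sum is familiar from Ibragimov [9]. Our contribution is to apply this truncation to block sums, starting from the scale $\varepsilon/h$.

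Section 2 gives the assumptions and compares them with those of [8]. Section 3 contains the results and their proofs.

## 2 General assumptions

Put $|\mathbf i|=\max_k|i_k|$, and measure distances between sets of sites in this norm. As in [8], $\mathbf n\to\infty$ means that all the $n_k$ tend to infinity with bounded ratios. We write $\#B$ for the cardinality of $B$, $y_+=\max(y,0)$, and $\|\cdot\|_p$ for the $L_p$-norm of a function or a random variable. The letter $C$ denotes constants that depend neither on $\mathbf n$ nor on the sites. Let

$$\alpha_{u,v}(k)=\sup|P(E\cap F)-P(E)P(F)|,$$

where $E\in\sigma(X_{\mathbf i},\mathbf i\in U)$, $F\in\sigma(X_{\mathbf i},\mathbf i\in V)$, $\#U\le u$, $\#V\le v$, and $U,V$ are at distance at least $k$.

(A1):

- The variables $X_{\mathbf i}$ and the pairs $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, have densities $f_{\mathbf i}$ and $f_{\mathbf i,\mathbf j}$, all bounded by one constant.
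- There is a bounded continuous density $f^*$ such that $\sum_{\mathbf i\in I_{\mathbf n}}\|f_{\mathbf i}-f^*\|_1=O(1)$.

(A2):

- $K$ is absolutely continuous, $0\le K\le M<\infty$, $\int K=1$ and $\int|K'|<\infty$.
- As $\mathbf n\to\infty$, $h\to0$, $\delta/h\to0$ and $\hat{\mathbf n}h\to\infty$.

(A3):

- $\alpha_{u,v}(k)\le\zeta_{u,v}\,\alpha(k)$, where $\zeta_{u,v}$ is finite and nondecreasing in $u$ and $v$, and $\alpha(k)$ decreases to $0$.
- There are $\lambda\ge1$ and positive integers $p=p(\hat{\mathbf n})$ such that

$$hp^N+h^{-1/\lambda}\sum_{k\ge p}k^{N-1}\alpha(k)^{1/\lambda}\longrightarrow0,\qquad\mathbf n\to\infty. \tag{2.1}$$

(A4):

- $h=O(\hat{\mathbf n}^{-\beta_0})$ for some $\beta_0>0$.
- There are $\beta\in(0,1)$ and positive integers $m=o(\ell)$, where $\ell=\lfloor\hat{\mathbf n}^{(1-\beta)/N}\rfloor$, such that

$$\hat{\mathbf n}^{\beta}\,\zeta_{\ell^N,\ell^N}\,\alpha(m)\longrightarrow0,\qquad\mathbf n\to\infty. \tag{2.2}$$

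Assumptions (A1)-(A3) follow from those with the same names in [8]. There, $f^*$ is a density with bounded derivative, hence bounded, and $\|f_{\mathbf i}-f^*\|_1$ is the total variation norm that is assumed summable. Assumption (A4) follows from the additional hypotheses of Theorem 2 of [8]. Indeed, (2.2) is the first term of its condition (3.8), and its bandwidth is $C\hat{\mathbf n}^{-\beta_0}$ with $0<\beta_0<\beta$. (The minus sign is missing in [8] but is forced by $h\to0$. We round $\ell$ instead of adopting the usual convention that the block lengths divide the $n_k$.)

We do not require $p=m$. We also drop the summability condition of [8] of order $c\ge3$, which is of the kind used for Rosenthal inequalities (see Doukhan [4]), and all assumptions on the laws of the rounding errors.

Condition (2.2) enters only through the following consequence. With $\gamma=\beta/(1-\beta)$, there are positive integers $g(s)$ such that

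$$g(s)=o(s^{1/N})\qquad\text{and}\qquad\alpha_{s,s}(g(s))\le s^{-\gamma}\quad\text{for all large integers }s. \tag{2.3}$$

To see this, choose $\mathbf n=(k,\dots,k)$ such that $\ell=\lfloor k^{1-\beta}\rfloor$ equals $\lceil s^{1/N}\rceil$, and let $g(s)$ be the corresponding $m$. Then $s\le\ell^N\le\hat{\mathbf n}^{1-\beta}$, so (2.2) gives $\alpha_{s,s}(m)\le\hat{\mathbf n}^{-\beta}\le s^{-\gamma}$ for large $s$.

Finally, we recall the covariance inequality (Hall and Heyde [6, Theorem A.5 and Corollary A.1]). If the real variables $Y$ and $V$ are measurable with respect to two $\sigma$-algebras whose strong mixing coefficient is at most $\omega$, then

$$|\mathrm{Cov}(Y,V)|\le4\,\omega\,\|Y\|_\infty\|V\|_\infty,\qquad|\mathrm{Cov}(Y,V)|\le6\sqrt\omega\,\|Y\|_\infty\|V\|_2. \tag{2.4}$$

## 3 Main results

Fix $x\in\mathbb R$ and an arbitrary sequence $\mathbf n\to\infty$. Limits are taken along this sequence, and inequalities are asserted for $\mathbf n$ large. For a finite nonempty set $B\subset\mathbb Z^N$, put

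$$A_{\mathbf i}=K\Big(\frac{x-a(X_{\mathbf i})}h\Big),\qquad W_B=\frac1{\sqrt{h\,\#B}}\sum_{\mathbf i\in B}(A_{\mathbf i}-EA_{\mathbf i}),$$

and let $W_\emptyset=0$. The statistic of interest and its limiting variance are

$$S_{\mathbf n}=W_{I_{\mathbf n}}=\sqrt{\hat{\mathbf n}h}\,\big[\tilde f(x)-E\tilde f(x)\big],\qquad\sigma^2(x)=f^*(x)\|K\|_2^2.$$

### 3.1 Bias and second moments

**Lemma 1** *Under (A1)-(A3), uniformly in $\mathbf i\ne\mathbf j$,*

$$EA_{\mathbf i}\le Ch,\qquad EA_{\mathbf i}A_{\mathbf j}\le Ch^2. \tag{3.1}$$

*Moreover, $E\tilde f(x)\to f^*(x)$, $ES_{\mathbf n}^2\to\sigma^2(x)$ and $\sup_B\|W_B\|_2\le C$. Finally, there is a sequence $\rho_{\mathbf n}\to0$ such that, for any disjoint sets $B_1,\dots,B_q$ of equal cardinality,*

$$\frac1q\sum_{j\ne k}|EW_{B_j}W_{B_k}|\le\rho_{\mathbf n}. \tag{3.2}$$

*Proof.* Write $A_{\mathbf i}=K_{\mathbf n}((x-X_{\mathbf i})/h)$, where $K_{\mathbf n}(u)=K((x-a(x-hu))/h)$. The argument of $K$ here is within $\delta/h$ of $u$, so

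$$\|K_{\mathbf n}-K\|_1\le\int\!\!\int_{|v-u|\le\delta/h}|K'(v)|\,dv\,du=\frac{2\delta}h\|K'\|_1\longrightarrow0.$$

Thus $\|K_{\mathbf n}\|_1\le C$, and (3.1) follows from the bound on the densities. Since $0\le K_{\mathbf n}\le M$, we also have $\|K_{\mathbf n}^2-K^2\|_1\to0$. By (A1) and dominated convergence, for $k=1,2$,

$$\frac1{\hat{\mathbf n}h}\sum_{\mathbf i\in I_{\mathbf n}}EA_{\mathbf i}^k=\int K_{\mathbf n}^k(u)f^*(x-hu)\,du+O\Big(\frac1{\hat{\mathbf n}h}\Big)\longrightarrow f^*(x)\int K^k. \tag{3.3}$$

The case $k=1$ is the assertion on $E\tilde f(x)$.

By (3.1) and (2.4), for $\mathbf i\neq\mathbf j$ the quantity $|\mathrm{Cov}(A_{\mathbf i},A_{\mathbf j})|$ is at most $Ch^2$, and also at most

$$C\min\{h,\alpha(|\mathbf i-\mathbf j|)\}\le Ch^{1-1/\lambda}\alpha(|\mathbf i-\mathbf j|)^{1/\lambda}.$$

Use the first bound when $|\mathbf i-\mathbf j|<p$ and the second otherwise. Then

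$$\rho_{\mathbf n}:=\sup_{\mathbf i}\frac1h\sum_{\mathbf j\ne\mathbf i}|\mathrm{Cov}(A_{\mathbf i},A_{\mathbf j})|\le Chp^N+Ch^{-1/\lambda}\sum_{k\ge p}k^{N-1}\alpha(k)^{1/\lambda}, \tag{3.4}$$

which tends to $0$ by (2.1). Summing over $\mathbf i\in\bigcup_jB_j$ gives (3.2). In the same way, uniformly in $B$,

$$EW_B^2=\frac1{h\,\#B}\sum_{\mathbf i\in B}EA_{\mathbf i}^2+O(h+\rho_{\mathbf n}).$$

This is bounded because $A_{\mathbf i}^2\le MA_{\mathbf i}$. For $B=I_{\mathbf n}$ it tends to $\sigma^2(x)$ by (3.3). ∎

The bound (3.4) holds for any positive integer $p$, and $\mathrm{Var}\,\tilde f(x)\le(C+\rho_{\mathbf n})/(\hat{\mathbf n}h)$. Hence $\tilde f(x)\to f^*(x)$ in mean square even if the left-hand side of (2.1) is only $o(\hat{\mathbf n}h)$. This recovers Theorem 1 of [8].

### 3.2 Central Limit Theorem

We first describe the blocks. Let $r$ and $g=o(r)$ be positive integers depending on $\mathbf n$, and let $B$ be a box with sides $l_1,\dots,l_N$ such that each $l_k/r\to\infty$. Then $B$ contains $q=\prod_k\lfloor l_k/(r+g)\rfloor$ cubes $B_1,\dots,B_q$ of side $r$ at mutual distances at least $g$. We have $q\to\infty$, and the union $D$ of these cubes fills a proportion $\theta\to1$ of $B$. Since $W_B=\sqrt\theta\,W_D+\sqrt{1-\theta}\,W_{B\setminus D}$, Lemma 1 gives

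$$\Big\|W_B-\frac1{\sqrt q}\sum_{j=1}^qW_j\Big\|_2\longrightarrow0,\qquad\text{where }W_j=W_{B_j}, \tag{3.5}$$

uniformly in the position of $B$.

To measure uniform integrability, put $d_L(W)=\|(|W|-L)_+\|_2$ for $L>0$. Since $(|y+v|-L)_+\le y^2/L+|v|$,

$$d_L(Y+V)\le\|Y\|_4^2/L+\|V\|_2. \tag{3.6}$$

For a sequence of positive integers $r=r(\mathbf n)$, define

$$\Delta(r)=\lim_{L\to\infty}\ \limsup_{\mathbf n\to\infty}\ \sup_Bd_L(W_B),$$

where $B$ runs over all cubes of side $r$ in $\mathbb Z^N$. The limit in $L$ exists by monotonicity.

**Lemma 2** *Under (A1)-(A4), if the positive integers $R=R(\mathbf n)$ satisfy $R^Nh\to\infty$ and $R^N\le\hat{\mathbf n}$, then $\Delta(R)=0$.*

*Proof.* Fix $\varepsilon>0$ and an integer $J>2/(\beta_0\gamma)$. Put

$$r_0=\lceil(\varepsilon/h)^{1/N}\rceil,\qquad r_k=\lceil r_0(R/r_0)^{k/J}\rceil,\quad1\le k\le J,$$

so that $r_J=R$. Since $\varepsilon$ is arbitrary, it suffices to prove that

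$$\Delta(r_J)\le\dots\le\Delta(r_1)\le\Delta(r_0)\le C\sqrt\varepsilon,$$

with $C$ independent of $\varepsilon$.

*The first scale.* Let $B$ be a cube of side $r_0$. Put $T=\sum_{\mathbf i\in B}A_{\mathbf i}$ and $v=h\,\#B$, so that $v\to\varepsilon$. When $T>M$, we have $(T-M)^2\le T^2-MT\le T^2-\sum_{\mathbf i\in B}A_{\mathbf i}^2$. Hence, by (3.1),

$$E(T-M)_+^2\le\sum_{\mathbf i,\mathbf j\in B,\ \mathbf i\ne\mathbf j}EA_{\mathbf i}A_{\mathbf j}\le Cv^2.$$

Also $\sqrt v\,|W_B|\le ET+M+(T-M)_+$ and $ET\le Cv$. So for $L>(C\varepsilon+M)/\sqrt\varepsilon$ and $\mathbf n$ large, $d_L(W_B)\le C\sqrt v$. This gives $\Delta(r_0)\le C\sqrt\varepsilon$.

*From one scale to the next.* Let $0\le k<J$, and let $B$ be a cube of side $r_{k+1}$. Since $r_{k+1}/r_k\sim(R/r_0)^{1/J}\to\infty$, we can apply (3.5) with $r=r_k$ and $g=g(3r_k^N)$. By (2.3), the mixing coefficient between one block and the union of at most three others is at most $\omega=(3r_k^N)^{-\gamma}$. We have $q=O(\hat{\mathbf n}^{1/J})$ and $\omega\le(h/\varepsilon)^\gamma=O(\hat{\mathbf n}^{-\beta_0\gamma})$, so the choice of $J$ gives

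$$q^2\omega\longrightarrow0. \tag{3.7}$$

Fix $b>0$. Let $Y_j$ be $\max\{-b,\min(W_j,b)\}$ minus its expectation, and let $V_j=W_j-Y_j$. Both variables are centered, $|Y_j|\le2b$, and $\|V_j\|_2\le d_b(W_j)\le C$. Put $Y=q^{-1/2}\sum_jY_j$ and $V=q^{-1/2}\sum_jV_j$.

In the expansion of $E(\sum_jY_j)^4$, a term in which some index occurs exactly once is the covariance of that factor with the product of the other three. By (2.4), it is at most $4\omega(2b)^4$ in absolute value. There are at most $3q^2$ other terms. Therefore

$$EY^4\le(2b)^4(3+4q^2\omega). \tag{3.8}$$

For $i\ne j$, write $EV_iV_j=EW_iW_j-EY_iW_j-EV_iY_j$. The last two terms each contain a bounded factor, so by (2.4) they are at most $Cb\sqrt\omega$ in absolute value. With (3.2), this gives

$$EV^2\le\max_jd_b(W_j)^2+\rho_{\mathbf n}+Cbq\sqrt\omega. \tag{3.9}$$

Combining (3.5)-(3.9), we obtain, uniformly in $B$,

$$d_L(W_B)\le Cb^2/L+\max_jd_b(W_j)+o(1).$$

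Take the supremum over $B$ and let $\mathbf n\to\infty$, then $L\to\infty$, then $b\to\infty$. The result is $\Delta(r_{k+1})\le\Delta(r_k)$. ∎

By the comparison in Section 2, the following statement contains Theorem 2 of [8].

**Theorem 1** *Under (A1)-(A4), for every $x\in\mathbb R$,*

$$S_{\mathbf n}=\sqrt{\hat{\mathbf n}h}\,\big[\tilde f(x)-E\tilde f(x)\big]\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\,f^*(x)\|K\|_2^2\big),\qquad\mathbf n\to\infty.$$

*Proof.* If $\sigma^2(x)=0$, then $S_{\mathbf n}\to0$ in $L_2$ by Lemma 1. Suppose that $\sigma^2(x)>0$.

The number $\mu=\max\{g(\hat{\mathbf n}),\,h^{-1/N},\,\hat{\mathbf n}^{(1-\gamma)/N}\}$ is $o(\hat{\mathbf n}^{1/N})$. Put $R=\lceil(\mu\,\hat{\mathbf n}^{1/N})^{1/2}\rceil$, so that $\mu=o(R)$ and $R=o(\hat{\mathbf n}^{1/N})$. Then Lemma 2 applies to $R$, and (3.5) applies to $B=I_{\mathbf n}$ with $r=R$ and $g=g(\hat{\mathbf n})$. The number of blocks satisfies $q\to\infty$ and $q\le\hat{\mathbf n}/R^N=o(\hat{\mathbf n}^\gamma)$. By (3.5), it suffices to find the limit law of $q^{-1/2}\sum_jW_j$.

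For $t\in\mathbb R$, put $\xi_j=\exp(itW_j/\sqrt q)$. Any union of blocks has at most $\hat{\mathbf n}$ sites. Using (2.3) with $s=\hat{\mathbf n}$, and (2.4) for real and imaginary parts, we get

$$\Big|E\prod_{j=1}^q\xi_j-\prod_{j=1}^qE\xi_j\Big|\le\sum_{j=2}^q\big|E(\xi_1\cdots\xi_j)-E(\xi_1\cdots\xi_{j-1})E\xi_j\big|\le16\,q\,\hat{\mathbf n}^{-\gamma}\longrightarrow0.$$

We may therefore replace the $W_j$ by independent variables with the same individual laws. By (3.2), (3.5) and Lemma 1,

$$\frac1q\sum_{j=1}^qEW_j^2=ES_{\mathbf n}^2+o(1)\longrightarrow\sigma^2(x).$$

Finally, let $\eta>0$ and $L>0$. Since $w^2\le4(|w|-L)_+^2$ for $|w|\ge2L$, as soon as $\eta\sqrt q\ge2L$ we have

$$\frac1q\sum_{j=1}^qE\big[W_j^2\,I(|W_j|>\eta\sqrt q)\big]\le4\max_jd_L(W_j)^2.$$

Letting $\mathbf n\to\infty$ and then $L\to\infty$, Lemma 2 shows that the left-hand side tends to $0$. This is Lindeberg's condition. Lindeberg's theorem for arrays of independent centered variables [1, Section 7] now gives the limit $\mathcal N(0,\sigma^2(x))$. ∎
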